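\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,enumitem,amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\mathcal{C}_b}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sco}{\mathsf{s}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sr}{\sqrt{\varrho}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
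\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[On the information carried by the fluctuation process]{Quantifying memorization in wide two-layer neural networks: on the information carried by the limiting fluctuation process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The limiting fluctuation of a wide two-layer network trained by stochastic gradient descent is the sum of two independent Gaussian terms, one due to the initialization and one due to the data. We ask how well they can be told apart by an observer who reads all the weights of a single trained network. We prove that the mutual information between the $N$ neurons and the $\lfloor Nt\rfloor$ training points has a finite limit as $N\to\infty$, even when no noise is injected. The limit is exactly the information carried by the Gaussian fluctuation. It equals half the log-determinant of the fluctuation covariance, plus the learning rate times the integrated trace of the neural tangent kernel. The initial law is only required to have finite weighted Fisher information. For compactly supported initial laws and nondegenerate gradient noise this condition is also necessary: for a uniform initialization, the information diverges. As an example, we find the rate at which a network memorizes labels that are pure noise.
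\end{abstract}

\maketitle

\section{Introduction}

A trained neural network retains something of its training set, and the usual measure of how much is the mutual information between the weights and the data. This quantity controls the generalization error~\cite{XR}. For a nonlinear model trained by stochastic gradient descent, however, even its order of magnitude is rarely known.

We study it for the two-layer network
\[
 \hat y_\theta(x)=\frac1N\sum_{i=1}^N\sigma_*(x,\theta^i),\qquad \theta=(\theta^1,\dots,\theta^N)\in(\R^d)^N .
\]
The neurons $\theta_0^i$ are drawn independently from a law $\mu_0$. They are trained on independent samples $z_k=(x_k,y_k)$ of law $\pi$ by
\begin{equation}\label{SGD}\tag{SGD}
 \theta^i_{k+1}=\theta^i_k+\frac\alpha N\big(y_k-\hat y_{\theta_k}(x_k)\big)\nabla\sigma_*(x_k,\theta_k^i)+N^{-\beta}\varepsilon_k^i .
\end{equation}
Here $\alpha>0$, the $\varepsilon_k^i$ are standard Gaussian vectors, and $\beta\in(3/4,\infty]$. The value $\beta=\infty$ stands for plain SGD.

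The empirical measure $\mu_t^N$ of the neurons after $\lfloor Nt\rfloor$ steps has a deterministic limit $\bar\mu_t$, and $\sqrt N(\mu_t^N-\bar\mu_t)$ converges in law to a process $\eta_t^*$~\cite{MMN,SS,DGMN}. Descours, Guillin, Lacour, Michel, Nectoux and Stos~\cite{source} identified the law of $\eta^*$ by means of a backward transport equation. They showed that $\langle\varphi,\eta_t^*\rangle$ splits into two independent Gaussian terms, which come from the initialization and from the data.

Repeated runs separate these two terms, since one source of randomness can be frozen while the other is resampled. Our question is how far they can be separated within one run. An observer knows $\pi$, $\mu_0$ and the algorithm, and reads the final weights with infinite precision. What this observer learns about the data $Z_n=(z_0,\dots,z_{n-1})$ is the mutual information
\[
 I_N(t)=\MI(\theta_n;Z_n),\qquad n=\lfloor Nt\rfloor .
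\]
A central limit theorem can only bound $I_N(t)$ from below. It describes smooth averages over the neurons, whereas the observer may use any feature of the $Nd$ coordinates.

We show that such features are asymptotically useless. If $\mu_0$ has finite weighted Fisher information, for instance if it is a nondegenerate Gaussian law, then
\begin{equation}\label{intro}
 \lim_{N\to\infty}I_N(t)=\alpha\int_0^t\Tr K_s\,ds+\frac12\log\det\mathsf C_t<\infty .
\end{equation}
Here $K_s$ is the neural tangent kernel at time $s$, and $\mathsf C_t$ is the covariance found in~\cite{source}, viewed as an operator on centered functions in $L^2(\bar\mu_t)$. The numbers of parameters and of samples both diverge, yet the weights hold a bounded number of nats about the samples. This conclusion is sensitive to the initialization. If $\mu_0$ is compactly supported and the gradient noise is nondegenerate, then $I_N(t)\to\infty$ whenever the Fisher information of $\mu_0$ is infinite.

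The proof rests on the observation that an extra SGD step at time $s$ is equivalent to a small change of the initial weights. We show that the score of this change is asymptotically a linear statistic of $\theta_0$, given by the adjoint of the backward equation. The information added by one sample is then controlled by the projection of this score on the current weights. The earlier samples shrink that projection, and we quantify this by trading them, in turn, for changes of $\theta_0$.

\subsection*{Related works}\mbox{}

{\bf Mean-field limits and fluctuations.} Laws of large numbers for two-layer networks are proved in~\cite{MMN,CB}, and central limit theorems in~\cite{SS,CRBV,DGMN}. Linearizing along the characteristics, as we do below, is the approach of~\cite{CRBV} for gradient flow. The covariance formula of~\cite{source} was extended to nonlinear observables in~\cite{DL}. These works give no upper bound on $I_N(t)$.

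{\bf Information in the weights.} Bounds on the mutual information of iterative algorithms commonly rely on injected noise~\cite{PJL}, or on noise added for the purpose of the analysis~\cite{NDHR}. For~\eqref{SGD}, the stepwise Gaussian channel bound of~\cite{PJL} is of order at least $N^{3/2}$, and is infinite for $\beta=\infty$. The idea that a random initialization can replace this noise appears in~\cite{SZA,CFDGD} and, empirically, in~\cite{HT}. The closest of these works is that of Shwartz-Ziv and Alemi~\cite{SZA}. For linearized networks, they bound the information by the relative entropy with respect to the initial law, and the trace of the tangent kernel enters their bound through Liouville's formula, as it enters~\eqref{intro}. In the mean-field regime that relative entropy grows at least linearly in $N$ once $\bar\mu_t\ne\mu_0$. We know of no earlier identification of the limit of $I_N(t)$, or of the condition for its finiteness.

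{\bf The full law of a particle system.} Relative entropy bounds for all $N$ particles go back to~\cite{BAZ,JW}. Duerinckx and Jabin~\cite{DJ} recently proved, for Newton dynamics with singular forces, that the total variation distance to the product law converges to the distance between the corresponding Gaussian fields. Their theorem, stated for short times and smooth positive densities, already expresses the principle that the fluctuation field is as informative as the whole configuration. Our problem differs in two ways. The unknown is a noise common to all particles, whose dimension grows with $N$. Moreover, mutual information is unbounded, so convergence of likelihood ratios would not suffice to bound it.

{\bf Tools.} We use Le Cam's differentiability in quadratic mean~\cite{LCY}, and the projection of scores familiar from entropic central limit theorems~\cite{Stam,Barron}. Exchanging a perturbation of the noise and one of the initial condition is Bismut's idea~\cite{Bismut}, used here in the reverse direction. For the weak-signal expansion of mutual information see~\cite{PvdM}, and for its relation to Hellinger metric entropy see~\cite{HO}.

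\subsection*{Outline of the paper}
Section~\ref{sec:setting} collects facts on Shannon and Fisher information. Section~\ref{sec:mf} gives the assumptions and recalls the covariance formula. Theorem~\ref{thm:main} is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}, except for the analysis of a single sample, which occupies Section~\ref{sec:one}. Section~\ref{sec:example} treats training on pure noise.

\section{Functional setting}\label{sec:setting}

We write $\langle g,\mu\rangle=\int g\,d\mu$. The space $\Cb^m$ consists of the functions or vector fields whose derivatives of order $0,\dots,m$ are continuous and bounded, and $\Cb^\infty=\bigcap_m\Cb^m$. The Jacobian matrix of $V$ is $DV$, and $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. Determinants of operators are Fredholm determinants~\cite{Simon}.

\subsection{Mutual information}
The mutual information $\MI(A;B)$ is the relative entropy of the law of $(A,B)$ with respect to the product of its marginals. We use the following standard facts~\cite{PW}. It satisfies the chain rule and the data processing inequality. It is lower semicontinuous under weak convergence of the joint law, and continuous along increasing sequences of $\sigma$-fields. If $\varepsilon$ is a standard Gaussian vector of $\R^m$ independent of $Y$, then $\MI(Y+a\varepsilon;Y)\le\frac m2\log(1+a^{-2}\E|Y|^2)$.

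The squared Hellinger distance $\|\sqrt p-\sqrt q\|_2^2$ between finite measures is jointly convex and decreases under push-forward. We compare it with the relative entropy through the inequality (cf.~\cite{BM})
\begin{equation}\label{elem}
 a^2\log\frac{a^2}{b^2}-a^2+b^2\le2\Big(1+\log^+\frac ab\Big)(a-b)^2,\qquad a\ge0,\ b>0 .
\end{equation}
To check it, take $b=1$. The right side minus the left side vanishes at $a=1$ together with its derivative. Its second derivative is $-4\log a\ge0$ for $a<1$, and $6-4/a-2/a^2\ge0$ for $a>1$.

\subsection{Fisher information}
The law $\mu_0$ has \emph{finite Fisher information} if it has a density $\rho_0$ with $\sqrt{\rho_0}\in H^1(\R^d)$. We then write $\nabla\rho_0=\sco\rho_0$, where $\sco\in L^2(\mu_0)$. An equivalent condition is
\begin{equation}\label{huber}
 |\langle\partial_jg,\mu_0\rangle|\le C\|g\|_{L^2(\mu_0)}\qquad\text{for all }g\in\Cb^\infty,\ 1\le j\le d .
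\end{equation}
Indeed, \eqref{huber} gives $\nabla\mu_0=\sco\mu_0$ with $\sco\in L^2(\mu_0)$, by the Riesz theorem. A measure whose gradient is a finite measure has a density, so $\rho_0\in W^{1,1}$ and $\nabla\sqrt{\rho_0}=\frac12\sco\sqrt{\rho_0}$. The converse is an integration by parts.

Assume that the Fisher information is finite. Let $\sH$ be the space of centered functions in $L^2(\mu_0)$, identified with $L^2(\mu_0)$ modulo constants, with scalar product $(\cdot,\cdot)$. For a vector field $u\in\Cb^\infty$, set
\[
 \delta u=-\dv u-\sco\cdot u\in\sH,\qquad\text{so that}\qquad\langle\nabla g\cdot u,\mu_0\rangle=(g,\delta u).
\]
Let $\varrho=\rho_0^{\otimes N}$. For a vector field $W=(W^i)_i$ on $(\R^d)^N$, let $\delta_NW=\sum_i\delta_iW^i$, where $\delta_i$ acts on the variable $\theta^i$. For $h\in\sH$, let
\[
 \xi_N(h)(\theta)=N^{-1/2}\sum_{i=1}^Nh(\theta^i).
\]
When they are viewed as random variables, these functions are evaluated at $\theta_0$. Then $\E\,\xi_N(h)^2=\|h\|^2$. The family $(\xi_N(h)^2)_N$ is uniformly integrable, as one sees by approximating $h$ by bounded functions.

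\begin{lemma}\label{lem:div}
If $W\in\Cb^\infty$, then $\E(\delta_NW)^2\le2\sum_i\E\big[|\sco(\theta_0^i)|^2|W^i|^2\big]+2d\,\E\|DW\|_{\rm HS}^2$.
\end{lemma}

\begin{proof}
For $i\ne j$, integrating by parts in $\theta^i$ and then in $\theta^j$ gives $\E[\delta_iW^i\,\delta_jW^j]=\E\Tr(D_jW^i\,D_iW^j)$. These terms sum to at most $\sum_{i\neq j}\E\|D_jW^i\|_{\rm HS}^2$. For $i=j$, use $(\delta_iW^i)^2\le2|\sco(\theta^i)|^2|W^i|^2+2d\|D_iW^i\|^2_{\rm HS}$.
\end{proof}

A diffeomorphism $\Psi$ of $(\R^d)^N$ defines the unitary operator $\cU_\Psi\psi=(\psi\,|\det D\Psi|^{-1/2})\circ\Psi^{-1}$ on $L^2(d\theta)$. The density of $\Psi(\theta_0)$ is $(\cU_\Psi\sr)^2$.

\begin{lemma}\label{lem:path}
Let $(\Psi_\tau)_{0\le\tau\le1}$ be a smooth family of diffeomorphisms such that the fields $W_\tau=(D\Psi_\tau)^{-1}\partial_\tau\Psi_\tau$ are bounded in each $\Cb^m$. Then
\[
 \cU_{\Psi_\tau}\sr-\cU_{\Psi_0}\sr=\frac12\int_0^\tau\cU_{\Psi_{\tau'}}\big(\delta_N(W_{\tau'})\sr\big)\,d\tau' .
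\]
\end{lemma}

\begin{proof}
For smooth compactly supported $\psi$, the chain rule gives $\partial_\tau\cU_{\Psi_\tau}\psi=-\cU_{\Psi_\tau}(W_\tau\cdot\nabla\psi+\frac12\psi\dv W_\tau)$. The integrated identity extends to $\psi\in H^1$ by density. Apply it to $\psi=\sr$.
\end{proof}

\section{Mean-field limit and Gaussian fluctuations}\label{sec:mf}

\subsection{Assumptions}
The input space $\X$ is a Borel subset of a Euclidean space, the labels are real, and $\sigma_x=\sigma_*(x,\cdot)$. The following assumptions are in force throughout.
\begin{enumerate}[label=(H\arabic*),font=\bfseries,itemsep=3pt]
\item The function $\sigma_*$ is measurable, and $\sup_x\|\sigma_x\|_{\Cb^m}<\infty$ for every $m$.
\item The variables $\theta_0^i\sim\mu_0$, $z_k\sim\pi$ and $\varepsilon_k^i\sim\mathcal N(0,I_d)$ are independent, and $\E_\pi[y^8]<\infty$.
\item Either $3/4<\beta<\infty$, or $\beta=\infty$ and the labels are bounded.
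\end{enumerate}
The upper bound on $I_N(t)$ uses one more condition.
\begin{enumerate}[label=(F),font=\bfseries]
\item The law $\mu_0$ has finite Fisher information, and $\int(1+|w|)^{2d}(1+|\sco(w)|^2)\,\mu_0(dw)<\infty$.
\end{enumerate}
Nondegenerate Gaussian laws satisfy (F). For compactly supported $\mu_0$, condition (F) is just the finiteness of the Fisher information.

We fix $t>0$ and set $n=\lfloor Nt\rfloor$. Constants $C$ may depend on $t$ and on the model, but not on $N$.

\subsection{The covariance formula}
For $z=(x,y)$ and a probability measure $\mu$, let $v_z[\mu]=\alpha(y-\langle\sigma_x,\mu\rangle)\nabla\sigma_x$. The mean-field limit is the image $\bar\mu_s$ of $\mu_0$ under the flow
\[
 \partial_sX_s=F_s\circ X_s,\quad X_0=\id,\qquad\text{where }v_{s,z}=v_z[\bar\mu_s]\text{ and }F_s=\E_\pi v_{s,z}.
\]
Picard iteration gives a unique solution for every $\mu_0$. By (H1), the maps $F_s$, $X_s-\id$ and $X_s^{-1}-\id$ are smooth on $[0,t]\times\R^d$, with bounded derivatives of all orders. For $\varphi\in\Cb^\infty$, let $f^\varphi$ solve the backward equation of~\cite{source},
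\begin{equation}\label{T}\tag{T}
 \partial_sf+F_s\cdot\nabla f=\alpha\,\E_\pi\big[\langle\nabla f(s)\cdot\nabla\sigma_x,\bar\mu_s\rangle\,\sigma_x\big],\qquad f(t)=\varphi .
\end{equation}
Its solvability in our setting is checked in Section~\ref{sec:char}. Define two quadratic forms by
\[
 \Gamma^{\rm in}(\varphi)=\Var_{\mu_0}f^\varphi(0),\qquad
 \Gamma^{\rm da}(\varphi)=\int_0^t\Var_\pi\langle\nabla f^\varphi(s)\cdot v_{s,z},\bar\mu_s\rangle\,ds .
\]

\begin{definition}
For $\varphi_1,\dots,\varphi_m\in\Cb^\infty$, let $G^{\rm in}$ and $G^{\rm da}$ be independent centered Gaussian vectors whose covariances are the matrices of $\Gamma^{\rm in}$ and $\Gamma^{\rm da}$ on this family. The \emph{Gaussian information} is
\[
 I^*(t)=\sup_{m,\ \varphi_1,\dots,\varphi_m}\MI(G^{\rm in}+G^{\rm da};G^{\rm da})\in[0,\infty].
\]
\end{definition}

\begin{remark}
In the setting of~\cite{source}, where $\mu_0$ is compactly supported, $\eta^*$ solves a linear equation driven by a Gaussian process $\mathscr G^*$, the limit of the sampling noise. By Theorem~3 and Section~5.3 there, $\langle\varphi,\eta_t^*\rangle$ is the sum of a Gaussian term of variance $\Gamma^{\rm in}(\varphi)$ independent of $\mathscr G^*$, and a Gaussian term of variance $\Gamma^{\rm da}(\varphi)$ determined by $\mathscr G^*$. Hence $I^*(t)=\MI(\eta_t^*;\mathscr G^*)$. Our proofs use only the definition above.
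\end{remark}

\subsection{The backward equation and its adjoint}\label{sec:char}
In terms of $g_s=f(s)\circ X_s$, equation~\eqref{T} reads $\partial_sg_s=B_sg_s$, where
\begin{equation}\label{B}
 B_sg=\alpha\,\E_\pi\big[\langle\nabla g\cdot a_{s,x},\mu_0\rangle\,\sigma_x\circ X_s\big],\qquad a_{s,x}=(DX_s)^{-1}(\nabla\sigma_x)\circ X_s .
\end{equation}
The operator $B_s$ is bounded on each $\Cb^m$, $m\ge1$, and depends smoothly on $s$. Its propagator $R_s:g_0\mapsto g_s$ is therefore invertible. Thus $f^\varphi$ exists, is unique, and has bounded derivatives in $(s,w)$. Moreover $\varphi\mapsto f^\varphi(0)=R_t^{-1}(\varphi\circ X_t)$ is a bijection of $\Cb^\infty$.

In the same way, the linearized flow
\begin{equation}\label{lin}
 \partial_su_s=\E_\pi[L_{s,z}u_s],\qquad
 L_{s,z}u=Dv_{s,z}(X_s)\,u-\alpha\langle\nabla\sigma_x(X_s)\cdot u,\mu_0\rangle\nabla\sigma_x(X_s),
\end{equation}
can be solved in both directions of time for vector fields in $\Cb^\infty$. Given $r\in[0,t]$ and a data point $z$, let $u_{r,z}$ be the value at time $0$ of the solution that equals $v_{r,z}\circ X_r$ at time $r$. It is the displacement of the initial neurons that imitates a step on $z$ at time $r$. We have $u_{0,z}=v_{0,z}$ and
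\begin{equation}\label{ubound}
 \|u_{r,z}\|_{\Cb^m}+\|\partial_ru_{r,z}\|_{\Cb^m}\le C_m(1+|y|).
\end{equation}

\begin{lemma}\label{lem:dual}
Let $g=f^\varphi(0)$ and $\bar u_{r,z}=u_{r,z}-\E_\pi u_{r,\cdot}$. Then $\Gamma^{\rm da}(\varphi)=\int_0^t\E_\pi\langle\nabla g\cdot\bar u_{r,z},\mu_0\rangle^2\,dr$.
\end{lemma}

\begin{proof}
Let $f=f^\varphi$. Taking the gradient of~\eqref{T} gives
\[
 \partial_s[\nabla f(s,X_s)]=-DF_s(X_s)^{\top}\nabla f(s,X_s)+\alpha\E_\pi\big[\langle\nabla f(s)\cdot\nabla\sigma_x,\bar\mu_s\rangle\nabla\sigma_x(X_s)\big].
\]
Hence $\langle\nabla f(s,X_s)\cdot u_s,\mu_0\rangle$ is constant along solutions of~\eqref{lin}. It follows that $\langle\nabla f(r)\cdot v_{r,z},\bar\mu_r\rangle=\langle\nabla g\cdot u_{r,z},\mu_0\rangle$.
\end{proof}

\section{Main Result}\label{sec:main}

When the Fisher information of $\mu_0$ is finite, set
\begin{equation}\label{Sigma}
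 h_{r,z}=\delta u_{r,z},\qquad\bar h_{r,z}=\delta\bar u_{r,z},\qquad
 \Sigma_s=\int_0^s\E_\pi\big[\bar h_{r,z}\otimes\bar h_{r,z}\big]\,dr .
\end{equation}
By~\eqref{ubound}, $\|h_{r,z}\|+\|\partial_rh_{r,z}\|\le C(1+|y|)$. So $\Sigma_s$ is a nonnegative trace class operator on $\sH$, continuously differentiable in $s$ for the trace norm.

The neural tangent kernel~\cite{JGH} is $K_s(x,x')=\langle\nabla\sigma_x\cdot\nabla\sigma_{x'},\bar\mu_s\rangle$. As an operator on $L^2$ of the input law, it has trace $\Tr K_s=\E_\pi\langle|\nabla\sigma_x|^2,\bar\mu_s\rangle$. We call the gradient noise \emph{nondegenerate} if the matrix $\Cov_\pi(v_{0,z}(w))$ is positive definite for each $w$ in the support of $\mu_0$.

\begin{theorem}\label{thm:main}
Assume \textup{(H1)--(H3)} and let $t>0$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=3pt]
\item For every $\mu_0$, we have $\liminf_NI_N(t)\ge I^*(t)$.
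\item Under \textup{(F)}, the form $\Gamma^{\rm in}+\Gamma^{\rm da}$ is represented by an operator $\mathsf C_t$ on the centered functions of $L^2(\bar\mu_t)$, the operator $\mathsf C_t-\Id$ is trace class, and
\begin{equation}\label{main}
 \lim_{N\to\infty}I_N(t)=I^*(t)=\frac12\log\det(\Id+\Sigma_t)=\alpha\int_0^t\Tr K_s\,ds+\frac12\log\det\mathsf C_t<\infty .
\end{equation}
\item If $\mu_0$ is compactly supported and the gradient noise is nondegenerate, then $I_N(t)\to I^*(t)$ in $[0,\infty]$. The limit is finite if and only if $\mu_0$ has finite Fisher information.
\end{enumerate}
\end{theorem}

For example, let $\sigma_x(w)=\tanh(w_1x+w_2)$ with $x$ uniform on $[-1,1]$, as in~\cite[Section~7]{source}, and suppose that $\Var(y\mid x)>0$. The gradient noise is nondegenerate, because $\Cov_\pi(v_{0,z})\succeq\alpha^2\E_\pi[\Var(y\mid x)\nabla\sigma_x\nabla\sigma_x^\top]$. For $\rho_0\propto(1-|w|^2)^a$ on the unit ball, $I_N(t)$ thus has a finite limit if $a>1$, and diverges if $-1<a\le1$.

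The first corollary says that finitely many smooth averages are almost sufficient statistics for the data. The second concerns deep ensembles.

\begin{corollary}\label{cor:suff}
Assume \textup{(H1)--(H3)} and \textup{(F)}. For each $\gamma>0$ there are $\varphi_1,\dots,\varphi_m\in\Cb^\infty$ such that
\[
 \limsup_{N\to\infty}\MI\big(\theta_n;Z_n\,\big|\,\langle\varphi_1,\mu_t^N\rangle,\dots,\langle\varphi_m,\mu_t^N\rangle\big)\le\gamma .
\]
\end{corollary}

\begin{corollary}\label{cor:ens}
Assume \textup{(H1)--(H3)} and \textup{(F)}. Train a fixed number $M$ of networks on the same sequence $Z_n$, with independent initializations and injected noises. The mutual information between $Z_n$ and all their final weights tends to $\frac12\log\det(\Id+M\Sigma_t)$.
\end{corollary}

\begin{remark}
By~\cite[Theorem~1]{XR}, for any measurable loss $\ell(\theta,z)\in[0,1]$, the expected training and test losses differ by at most $\sqrt{I_N(t)/(2n)}$. Under (F) this is $O(n^{-1/2})$. No continuity of $\ell$ is needed, so the bound survives any pruning or quantization of the weights that does not use the data again.
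\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first prove (i), then compute $I^*(t)$, and finally prove the upper bound in (ii).

\subsection{Lower bound}
Let $\bar\theta_k^i=X_{k/N}(\theta_0^i)$ and $\epsilon_N=N^{-1/2}+N^{1/2-\beta}$. Since $\beta>3/4$, we have $\epsilon_N^2=o(N^{-1/2})$.

\medskip\noindent\emph{Step 1.} We begin with the usual coupling estimate. Write $F[\mu]=\E_\pi v_z[\mu]$. Then
\[
 \theta_k^i-\bar\theta_k^i=\frac1N\sum_{l<k}\big(F[\mu^N_{l/N}](\theta_l^i)-F_{l/N}(\bar\theta_l^i)\big)+M_k^i+O(N^{-1}),
\]
where $M^i$ is a martingale with $\|M_k^i\|_{L^2}\le C\epsilon_N$. The $\bar\theta_l^j$ are independent with law $\bar\mu_{l/N}$. By (H1) and exchangeability, the $l$th summand has $L^2$ norm at most $C\|\theta_l^1-\bar\theta_l^1\|_{L^2}+CN^{-1/2}$. With $\Delta_k=\mu^N_{k/N}-\bar\mu_{k/N}$, Gronwall's lemma gives, for $k\le n$ and $\psi\in\Cb^1$,
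\begin{equation}\label{coupling}
 \|\theta_k^i-\bar\theta_k^i\|_{L^2}\le C\epsilon_N,\qquad\|\langle\psi,\Delta_k\rangle\|_{L^2}\le C\epsilon_N\|\psi\|_{\Cb^1}.
\end{equation}

\medskip\noindent\emph{Step 2.} Let $f_k=f^\varphi(k/N)$. Taylor's formula and~\eqref{T} give
\begin{align*}
 \langle f_{k+1},\Delta_{k+1}\rangle-\langle f_k,\Delta_k\rangle
 ={}&\frac1N\big\langle\nabla f_k\cdot(v_{z_k}[\mu^N_{k/N}]-F[\mu^N_{k/N}]),\mu^N_{k/N}\big\rangle\\
 &-\frac\alpha N\E_\pi\big[\langle\sigma_x,\Delta_k\rangle\langle\nabla f_k\cdot\nabla\sigma_x,\Delta_k\rangle\big]
 +N^{-1-\beta}\sum_i\nabla f_k(\theta_k^i)\cdot\varepsilon_k^i+r_k,
\end{align*}
with $\E|r_k|\le C\epsilon_N^2/N$. Sum over $k<n$. The second and fourth terms contribute $O(\epsilon_N^2)$ in $L^1$, and the third contributes $O(N^{-\beta})$ in $L^2$. The first terms are martingale increments, so replacing $\mu^N$ by $\bar\mu$ in them costs $O(N^{-1/2}\epsilon_N)$ in $L^2$. Therefore
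\begin{equation}\label{expansion}
 \sqrt N\langle\varphi,\mu_t^N-\bar\mu_t\rangle=\sqrt N\langle f_0,\Delta_0\rangle+\frac1{\sqrt N}\sum_{k<n}\big\langle\nabla f_k\cdot(v_{k/N,z_k}-F_{k/N}),\bar\mu_{k/N}\big\rangle+o_{L^1}(1).
\end{equation}
Apply this to $\varphi_1,\dots,\varphi_m$. By Lyapunov's theorem, the two terms on the right converge jointly in law to $(G^{\rm in},G^{\rm da})$. The second term is a function of $Z_n$. Data processing and lower semicontinuity yield
\begin{equation}\label{lower}
 \liminf_N\MI\big((\langle\varphi_j,\mu_t^N\rangle)_{j\le m};Z_n\big)\ge\MI(G^{\rm in}+G^{\rm da};G^{\rm da}),
\end{equation}
and (i) follows.

\subsection{The Gaussian information}\label{sec:gauss}
\mbox{}

\medskip\noindent\emph{Step 1.} Assume (F), and let $g=f^\varphi(0)$. By Lemma~\ref{lem:dual}, $\Gamma^{\rm in}(\varphi)=(g,g)$ and $\Gamma^{\rm da}(\varphi)=(g,\Sigma_tg)$. Let $\Pi$ be the orthogonal projection of $\sH$ on the span of the $f^{\varphi_j}(0)$. Then
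\[
 \MI(G^{\rm in}+G^{\rm da};G^{\rm da})=\tfrac12\log\det(\Id+\Pi\Sigma_t\Pi).
\]
The functions $f^\varphi(0)$ exhaust $\Cb^\infty$, which is dense in $\sH$. Hence $I^*(t)=\frac12\log\det(\Id+\Sigma_t)$.

By~\eqref{B}, $B_s$ acts on $\sH$ as $g\mapsto\alpha\E_\pi[(g,\delta a_{s,x})\,\sigma_x\circ X_s]$. This is an average of rank one operators. It is trace class, continuous in $s$ for the trace norm, and
\[
 \Tr B_s=\alpha\E_\pi(\sigma_x\circ X_s,\delta a_{s,x})=\alpha\E_\pi\langle\nabla(\sigma_x\circ X_s)\cdot a_{s,x},\mu_0\rangle=\alpha\Tr K_s .
\]
So $R_t-\Id$ is trace class, and Liouville's formula gives $\log\det R_t=\alpha\int_0^t\Tr K_s\,ds$. Under the isometry $\varphi\mapsto\varphi\circ X_t$, the form $\Gamma^{\rm in}+\Gamma^{\rm da}$ is represented by $(R_t^{-1})^*(\Id+\Sigma_t)R_t^{-1}$. This proves the claims on $\mathsf C_t$ and the last equality in~\eqref{main}.

\medskip\noindent\emph{Step 2.} Under the hypotheses of (iii), suppose that $I^*(t)<\infty$. We show that the Fisher information is finite. Together with (i) and (ii), this proves (iii).

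Taking $m=1$ in the definition of $I^*$ gives $\Gamma^{\rm da}\le e^{2I^*(t)}\Gamma^{\rm in}$. Call a field $u\in\Cb^\infty$ \emph{admissible} if $|\langle\nabla g\cdot u,\mu_0\rangle|\le C_u\|g\|_{L^2(\mu_0)}$ for all $g\in\Cb^\infty$. Admissible fields are stable under sums and, by the Leibniz rule, under multiplication by functions in $\Cb^\infty$. Let $w_0$ belong to the support of $\mu_0$ and let $e\in\R^d$. By Lemma~\ref{lem:dual} and the Cauchy--Schwarz inequality, the field
\[
 \int_0^t\E_\pi\big[(e\cdot\bar u_{r,z}(w_0))\,\bar u_{r,z}\big]\,dr
\]
is admissible. Its value at $w_0$ is $\int_0^t\Cov_\pi(u_{r,z}(w_0))\,dr\;e$. The matrix under this integral is nonnegative, continuous in $r$, and positive definite at $r=0$. Hence there are $d$ admissible fields that form a basis of $\R^d$ at each point near $w_0$. By a finite partition of unity on the support of $\mu_0$, the constant fields are admissible. This is~\eqref{huber}.

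\subsection{Trading a sample for a change of initialization}\label{sec:trade}
From here to the end of Section~\ref{sec:one}, we assume (F). We first make the SGD steps invertible by clipping the labels. Let $y^N$ be the projection of $y$ on $[-\sqrt N,\sqrt N]$.

\begin{lemma}\label{lem:clip}
Let $\tilde\theta$ follow~\eqref{SGD} with $y_k^N$ in place of $y_k$. Then $I_N(t)\le\MI(\tilde\theta_n;Z_n)+o(1)$.
\end{lemma}

\begin{proof}
There is nothing to prove for bounded labels, so let $\beta<\infty$. The event $E=\{\max_{k<n}|y_k|\le\sqrt N\}$ depends only on $Z_n$, and $q=\P(E^c)=O(N^{-3})$. Since $\theta_n=\tilde\theta_n$ on $E$, the chain rule gives
\[
 I_N(t)\le\MI(\theta_n;\mathbf 1_E)+\MI(\tilde\theta_n;Z_n)+q\,\MI(\theta_n;Z_n\mid E^c).
\]
The first term is at most the entropy of $\mathbf 1_E$, which tends to $0$. For the last term, write $\theta_n-\theta_0=Y+N^{-\beta}\varepsilon_{n-1}$, where $\E|Y|^2\le CN$. Given $E^c$, the variable $\theta_0$ is independent of $Z_n$, and $\varepsilon_{n-1}$ is independent of $(\theta_0,Z_n,Y)$. Hence
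\[
 \MI(\theta_n;Z_n\mid E^c)\le\MI(\theta_n-\theta_0;Z_n\mid\theta_0,E^c)\le\MI(Y+N^{-\beta}\varepsilon_{n-1};Y\mid E^c)\le\tfrac{Nd}2\log\big(1+CN^{2\beta+1}/q\big).
\]
After multiplication by $q$, this is $O(N^{-2}\log N)$.
\end{proof}

From now on $\theta_k$ denotes the clipped dynamics. Clipping changes $F[\mu]$ by $O(N^{-1/2})$, so~\eqref{coupling} still holds. Set
\[
 T_z=\id+\frac{b_z}N,\qquad b_z^i(\theta)=\alpha\big(y^N-\hat y_\theta(x)\big)\nabla\sigma_x(\theta^i).
\]
The operator norm of $Db_z$ is at most $C(1+|y^N|)$, see~\eqref{A} below. We take $N$ large, so that every $T_z$ is a diffeomorphism. Let $\Phi_k$ be the diffeomorphism $\theta_0\mapsto\theta_k$, which depends on the data and the noises before step $k$. Define
\[
 \Psi_{k,z}=\Phi_k^{-1}\circ T_z\circ\Phi_k,\qquad\cU_{k,z}=\cU_{\Psi_{k,z}} .
\]
A step on $z$ at time $k$ has exactly the same effect as replacing $\theta_0$ by $\Psi_{k,z}(\theta_0)$.

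For a random function $\psi$ on $(\R^d)^N$, let $\tn{\psi}^2=\E\int\psi^2\,d\theta$. For data points $z,z'$, let
\[
 \mathrm d(z,z')=|y-y'|+(1+|y|)\|\sigma_x-\sigma_{x'}\|_*,\qquad\|g\|_*=\sup_w\,(1+|w|)^{-d}\sum_{|m|\le2}|\partial^mg(w)| .
\]
The following proposition is proved in Section~\ref{sec:one}.

\begin{proposition}\label{prop:key}
The following statements hold uniformly in $k\le n$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=3pt]
\item For all $z,z'$,
\[
 \tn{\cU_{k,z}\sr-\sr}\le C(1+|y|)N^{-1/2},\qquad\tn{\cU_{k,z}\sr-\cU_{k,z'}\sr}\le C\,\mathrm d(z,z')N^{-1/2}.
\]
\item For each $z$, $\tn{\sqrt N(\cU_{k,z}\sr-\sr)-\frac12\xi_N(h_{k/N,z})\sr}\to0$.
\item For each $z$, $\tn{\cU_{k,z}(\xi_N(h)\sr)-\xi_N(h)\sr}\to0$, uniformly for $h$ in compact subsets of $\sH$.
\end{enumerate}
\end{proposition}

By (a), the expression in (b) is at most $C(1+|y|)$. The expression in (c) is at most $2\|h\|$. Both limits may therefore be integrated in $z$.

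The next lemma measures how well the data hide the initialization.

\begin{lemma}\label{lem:proj}
Let $k=k_N\le n$ with $k/N\to r$, and let $h\in\sH$. Then
\[
 \limsup_N\big\|\E[\xi_N(h)\mid\theta_k]\big\|_{L^2}^2\le\big(h,(\Id+\Sigma_r)^{-1}h\big).
\]
\end{lemma}

\begin{proof}
Set $g=(\Id+\Sigma_r)^{-1}h$, $a_l(z)=(g,\bar h_{l/N,z})$ and $\zeta_N=N^{-1/2}\sum_{l<k}a_l(z_l)$. We claim that
\begin{equation}\label{null}
 \E\big[\zeta_N-\xi_N(\Sigma_rg)\mid\theta_k\big]\longrightarrow0\quad\text{in }L^2 .
\end{equation}
The lemma follows from this claim. Indeed, $h=g+\Sigma_rg$, so $\E[\xi_N(h)\mid\theta_k]=\E[\xi_N(g)+\zeta_N\mid\theta_k]+o_{L^2}(1)$. By independence, $\E(\xi_N(g)+\zeta_N)^2\to(g,g)+(g,\Sigma_rg)=(g,h)$.

To prove~\eqref{null}, let $G$ be a measurable function with $|G|\le1$. The errors below are uniform in $G$ and in $l<k$. Let $\Phi_k^{(l)}$ be the composition $\Phi_k$ with the factor $T_{z_l}$ omitted, and let $G_l=G\circ\Phi_k^{(l)}$. Then $G(\theta_k)=G_l(\Psi_{l,z_l}(\theta_0))$, and the pair $(G_l,\Phi_l)$ is independent of $(\theta_0,z_l)$. Thus
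\[
 \E[G(\theta_k)a_l(z_l)]=\int\pi(dz)\,a_l(z)\,\E\int G_l\,(\cU_{l,z}\sr)^2\,d\theta .
\]
By (a) and (b), the function $\sqrt N((\cU_{l,z}\sr)^2-\varrho)-\xi_N(h_{l/N,z})\varrho$ tends to $0$ in $L^1(\P\otimes d\theta)$, and its norm is at most $C(1+y^2)$. The function $a_l$ is centered and bounded by $C(1+|y|)$. With $g_l=\E_\pi[a_l(z)h_{l/N,z}]=\dot\Sigma_{l/N}\,g$, we obtain
\[
 \sqrt N\,\E[G(\theta_k)a_l(z_l)]=\E\int G_l\,\xi_N(g_l)\varrho\,d\theta+o(1).
\]
The $g_l$ stay in a fixed compact subset of $\sH$. So (a) and (c) give
\[
 \E[G(\theta_k)\xi_N(g_l)]=\int\pi(dz)\,\E\int G_l\;\cU_{l,z}(\xi_N(g_l)\sr)\;\cU_{l,z}\sr\,d\theta=\E\int G_l\,\xi_N(g_l)\varrho\,d\theta+o(1).
\]
Subtract these two identities, sum over $l<k$ and divide by $N$. Since $N^{-1}\sum_{l<k}g_l\to\Sigma_rg$ and $G$ is arbitrary, the convergence~\eqref{null} holds in $L^1$. It holds in $L^2$ because $\zeta_N$ is bounded in $L^4$ and $\xi_N(\Sigma_rg)^2$ is uniformly integrable.
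\end{proof}

\subsection{Upper bound}\label{sec:upper}
\mbox{}

\medskip\noindent\emph{Step 1.} We reduce the problem to one sample. The pair $(z_k,\varepsilon_k)$ is independent of $(\theta_k,Z_k)$. The chain rule and data processing give
\[
 \MI(\theta_{k+1};Z_{k+1})=\MI(\theta_{k+1};z_k)+\MI(\theta_{k+1};Z_k\mid z_k)\le\MI(\Theta_k;z_k)+\MI(\theta_k;Z_k),
\]
where $\Theta_k=T_{z_k}(\theta_k)$. Hence $\MI(\theta_n;Z_n)\le\sum_{k<n}\MI(\Theta_k;z_k)$. Introduce the continuous function
\[
 \iota(r)=\frac12\E_\pi\big(\bar h_{r,z},(\Id+\Sigma_r)^{-1}\bar h_{r,z}\big)=\frac{d}{dr}\,\frac12\log\det(\Id+\Sigma_r).
\]
We shall prove that, along any subsequence of $N$ on which $k/N\to r\in[0,t]$,
\begin{equation}\label{onestep}
 \limsup N\,\MI(\Theta_k;z_k)\le\iota(r).
\end{equation}
By compactness, this implies $N\MI(\Theta_k;z_k)\le\iota(k/N)+o(1)$ uniformly in $k<n$. Summing and using Lemma~\ref{lem:clip}, we get $\limsup I_N(t)\le\frac12\log\det(\Id+\Sigma_t)$, which is the missing half of (ii).

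Let $p$ be the density of $\theta_k$, and $p_z$ that of $T_z(\theta_k)$. They are the images of $\P\otimes\varrho\,d\theta$ and of $(\cU_{k,z}\sr)^2\,\P\otimes d\theta$ under the same map $(\omega,\theta)\mapsto\Phi_k(\omega)(\theta)$. In particular, by (a),
\begin{equation}\label{hell}
 \|\sqrt{p_z}-\sqrt{p_{z'}}\|_2^2\le C\,\mathrm d(z,z')^2/N .
\end{equation}

\medskip\noindent\emph{Step 2.} We prove~\eqref{onestep} with $z_k$ replaced by $U(z_k)$, where $U$ is a fixed function with finitely many values. Let $c$ range over the values of positive probability $\pi_c$.

Let $\xi'_z$ be the projection of $\xi_N(h_{r,z})$ on $[-N^{1/4},N^{1/4}]$. By uniform integrability, $\xi_z'-\xi_N(h_{r,z})\to0$ in $L^2$. Since $|\sqrt{1+\lambda}-1-\lambda/2|\le\lambda^2$ for $|\lambda|\le1$, statement (b) gives
\[
 N\,\E_\pi\tn{\cU_{k,z}\sr-(1+N^{-1/2}\xi_z')^{1/2}\sr}^2\longrightarrow0 .
\]
Define $\lambda_z$ by $\lambda_z(\theta_k)=N^{-1/2}\E[\xi_z'\mid\theta_k]$. Let $p_c$ and $\lambda_c$ be the averages of $p_z$ and $\lambda_z$ under $\pi(\cdot\mid U=c)$. Put $a_c=\sqrt{p_c}$ and $\tilde a_c=\sqrt{(1+\lambda_c)p}$. The Hellinger distance decreases under push-forward and mixing, so
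\begin{equation}\label{atilde}
 N\|a_c-\tilde a_c\|_2^2\to0,\qquad\text{while}\qquad|\tilde a_c-\sqrt p|\le N^{-1/4}\sqrt p .
\end{equation}

Let $\Var$ and $\Ent$ denote variance and entropy with respect to $(\pi_c)$. Then $\MI(\Theta_k;U(z_k))=\int\Ent(a^2)\,d\theta$. The entropy $\Ent(a^2)$ is the infimum over $b>0$ of the $\pi_c$-average of the left side of~\eqref{elem}. Choosing $b=\bar a=\sum_c\pi_ca_c$ gives
\[
 \Ent(a^2)\le2\big(1+\log(\max_ca_c/\bar a)\big)\Var(a).
\]
Fix $\gamma\in(0,1)$ and let $N^{-1/4}\le\gamma/2$. Where $\max_c|a_c-\sqrt p|\le\gamma\sqrt p$, the logarithm is at most $\log\frac{1+\gamma}{1-\gamma}$. Elsewhere it is at most $\log(1/\min_c\pi_c)$, and~\eqref{atilde} gives
\[
 \Var(a)\le\max_c|a_c-\sqrt p|^2\le4\max_c|a_c-\tilde a_c|^2 .
\]
This second region thus contributes $o(1/N)$ to the integral. Using~\eqref{atilde} again and letting $\gamma\to0$, we find
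\[
 \limsup N\,\MI(\Theta_k;U(z_k))\le2\limsup N\int\Var(\tilde a)\,d\theta\le\frac12\limsup N\int\Var(\lambda)\,p\,d\theta .
\]
By Jensen's inequality, the right side is at most
\[
 \frac12\limsup\E_\pi\big\|\E[\xi_N(\bar h_{r,z})\mid\theta_k]\big\|_{L^2}^2 .
\]
The integrand is bounded by $C(1+y^2)$. Lemma~\ref{lem:proj} and Fatou's lemma bound this expression by $\iota(r)$.

\medskip\noindent\emph{Step 3.} We remove the quantization by chaining. For $j\ge0$, let $U_j(z)$ record the following:
\begin{itemize}
\item the value of $U_{j-1}(z)$, if $j\geq1$;
\item the integer $\lfloor2^jy\rfloor$ if $|y|\le2^j$, and a special symbol otherwise;
\item the integers $\lfloor2^j\partial^m\sigma_x(w)\rfloor$, for $|m|\le2d+1$ and $w\in2^{-j/(2d)}\mathbb Z^d\cap[-2^{j/d},2^{j/d}]^d$.
\end{itemize}
The grid has at most $C2^{3j/2}$ points. So the number $m_j$ of values of $U_j$ satisfies $\log m_j\le C(j+1)2^{3j/2}$.

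If $U_j(z)=U_j(z')$, then $\|\sigma_x-\sigma_{x'}\|_*\le C2^{-j}$. This follows from Taylor's formula inside the cube, and from the weight outside it. Also $|y-y'|\le2^{-j}$, unless both labels exceed $2^j$ in absolute value. Let $z,z'$ have law $\pi$, share the same value of $U_j$, and be independent given this value. By (H2),
\[
 \E\,\mathrm d(z,z')^4\le C16^{-j}+C\E_\pi[y^4\mathbf 1_{|y|>2^j}]\le C16^{-j}.
\]

Write $U_j$ for $U_j(z_k)$, and let $p^{(j)}$ be the conditional density of $\Theta_k$ given $U_j$. Let $q$ be the conditional probability, given $U_j$, of the observed value of $U_{j+1}$. Then $p^{(j+1)}\le p^{(j)}/q$, so~\eqref{elem} yields
\[
 \MI(\Theta_k;U_{j+1}\mid U_j)\le\E\Big[\big(2+\log\tfrac1q\big)\big\|\sqrt{p^{(j+1)}}-\sqrt{p^{(j)}}\big\|_2^2\Big].
\]
Since $\P(\log\frac1q>\log m_{j+1}+a)\le e^{-a}$, the first factor has $L^2$ norm at most $4+\log m_{j+1}$. By convexity and~\eqref{hell}, the second factor has $L^2$ norm at most $CN^{-1}(\E\,\mathrm d(z,z')^4)^{1/2}$. Therefore
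\[
 N\,\MI(\Theta_k;U_{j+1}\mid U_j)\le C(j+1)2^{-j/2}.
\]
The sequence $(U_j(z))_j$ determines $y$ and $\sigma_x$ as limits, hence it determines $T_z$ measurably. So $\MI(\Theta_k;z_k)=\lim_j\MI(\Theta_k;U_j)$, and for each $J$,
\[
 N\,\MI(\Theta_k;z_k)\le N\,\MI(\Theta_k;U_J)+C\sum_{j\ge J}(j+1)2^{-j/2}.
\]
Apply Step~2 to $U_J$ and let $J\to\infty$. This gives~\eqref{onestep}, and with it Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of the corollaries]
In Corollary~\ref{cor:suff}, the conditional information equals $I_N(t)-\MI((\langle\varphi_j,\mu_t^N\rangle)_j;Z_n)$. Choose a family that attains $I^*(t)$ up to $\gamma$, and use~\eqref{main} and~\eqref{lower}.

For Corollary~\ref{cor:ens}, averaging~\eqref{expansion} over the $M$ networks replaces $\Gamma^{\rm in}$ by $\Gamma^{\rm in}/M$. This gives the lower bound. For the joint system, $\sr$ and $\cU_{k,z}$ are tensor products of $M$ factors. Changing one factor at a time shows that Proposition~\ref{prop:key} holds for this system, with $\xi_N$ replaced by the normalized sum over all $MN$ neurons and $h_{r,z}$ replaced by $\sqrt M\,h_{r,z}$. The proofs of Lemmas~\ref{lem:clip} and~\ref{lem:proj} and of Section~\ref{sec:upper} then apply as written, with $M\Sigma_r$ in place of $\Sigma_r$.
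\end{proof}

\section{The effect of a single sample}\label{sec:one}

We now prove Proposition~\ref{prop:key}. The letter $\Lambda$ denotes a random constant of the form $C\exp(\frac CN\sum_{l<n}(1+|y_l^N|))$, where $C$ may change from line to line. It is independent of $\theta_0$ and of the injected noise. For any fixed $C$ and large $N$, we have $\E e^{C|y^N|/N}\le1+2C\,\E|y|/N$. So every moment of $\Lambda$ is bounded in $N$.

\subsection{Pulling back a vector field}
Let $\sa=(\nabla\sigma_x(\theta^i))_i\in\R^{Nd}$. The matrix $A=Db_z(\theta)$ and its derivative $H[\sw]$ in the direction $\sw$ are
\begin{align}
 A&=\alpha\big(y^N-\hat y_\theta(x)\big)\diag\big(\nabla^2\sigma_x(\theta^i)\big)-\tfrac\alpha N\,\sa\sa^\top,\label{A}\\
 H[\sw]&=\alpha\diag\Big(\big(y^N-\hat y_\theta(x)\big)\nabla^3\sigma_x(\theta^i)[\sw^i]-\tfrac{\sa\cdot\sw}N\nabla^2\sigma_x(\theta^i)\Big)-\tfrac\alpha N\big(\dot\sa\sa^\top+\sa\dot\sa^\top\big),\label{H}
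\end{align}
where $\dot\sa=(\nabla^2\sigma_x(\theta^i)\sw^i)_i$ and $\diag$ denotes a block diagonal matrix. The last terms in~\eqref{A} and~\eqref{H} have Hilbert--Schmidt norms at most $C$ and $C|\sw|/\sqrt N$. With $\kappa=C(1+|y^N|)$, we also have
\begin{equation}\label{AH}
 |A\sw|\le\kappa|\sw|,\qquad|(A\sw)^i|\le\kappa\big(|\sw^i|+|\sw|/\sqrt N\big),\qquad\|H[\sw]\|_{\rm HS}\le\kappa|\sw| .
\end{equation}

The \emph{jet} of a vector field $V$ at $\theta$ is the pair $(V(\theta),DV(\theta))$. We give pairs $Y=(\sw,\sm)$ the norm $\|Y\|^2=\frac1N(|\sw|^2+\|\sm\|_{\rm HS}^2)$. For a diffeomorphism $S$, let $S^*V=(DS)^{-1}V\circ S$.

Let $S_l=T_{z_l}+N^{-\beta}\varepsilon_l$. Given $V\in\Cb^\infty$, define $W_k=V$ and $W_l=S_l^*W_{l+1}$, so that $W_0=\Phi_k^*V$. Let $Y_l=(\sw_l,\sm_l)$ be the jet of $W_l$ at $\theta_l$. Differentiating the identity $DS_l\,W_l=W_{l+1}\circ S_l$ gives $Y_{l+1}=(\Id+\cA_l/N)Y_l$, where
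\[
 \cA_l(\sw,\sm)=\Big(A_l\sw,\ \big(A_l\sm-\sm A_l+H_l[\sw]\big)(\Id+A_l/N)^{-1}\Big)
\]
and $A_l,H_l$ are evaluated at $(z_l,\theta_l)$. By~\eqref{AH}, $\|\cA_l\|\le C(1+|y_l^N|)=O(\sqrt N)$. Solving the recursion backward, first in norm and then for the $i$th component, yields
\begin{equation}\label{stab}
 |\sw_0^i|+\|Y_0\|\le\Lambda\big(|\sw_k^i|+\|Y_k\|\big).
\end{equation}
The first bound in~\eqref{AH} also shows that $\Phi_k^{-1}$ is $\Lambda$-Lipschitz. Finally, if $W$ is a random field in $\Cb^\infty$ independent of $\theta_0$, with jet $Y=(\sw,\sm)$ at $\theta_0$, then Lemma~\ref{lem:div} reads
\begin{equation}\label{divjet}
 \frac1N\E(\delta_NW)^2\le\frac2N\sum_i\E\big[|\sco(\theta_0^i)|^2|\sw^i|^2\big]+2d\,\E\|Y\|^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:key}}
\mbox{}

\medskip\noindent\emph{Step 1.} We prove (a). Let $(b,c,\nu)$ be either $(0,\,b_z,\,1+|y|)$ or $(b_z,\,b_{z'}-b_z,\,\mathrm d(z,z'))$. Set
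\[
 \Psi_\tau=\Phi_k^{-1}\circ\Big(\id+\frac{b+\tau c}N\Big)\circ\Phi_k,\qquad V_\tau=\Big(\Id+\frac{D(b+\tau c)}N\Big)^{-1}c .
\]
Then $(D\Psi_\tau)^{-1}\partial_\tau\Psi_\tau=\frac1N\Phi_k^*V_\tau$.

Let $\omega_i=(1+|\theta_k^i|)^d$ and $\bar\omega^2=\frac1N\sum_i\omega_i^2$. The definition of $b_z$ and~\eqref{A} give $|c^i|\le C\nu(\omega_i+\bar\omega)$ and $\|Dc\|_{\rm HS}\le C\nu\sqrt N\bar\omega$ at the point $\theta_k$. The field $V_\tau$ obeys the same bounds. To see this, apply~\eqref{AH} to the identity $V_\tau+\frac1ND(b+\tau c)V_\tau=c$ and to its derivative. By~\eqref{stab}, the jet of $\Phi_k^*V_\tau$ satisfies
\[
 |\sw_0^i|+\|Y_0\|\le\Lambda\nu(\omega_i+\bar\omega).
\]
Moreover $\omega_i\le\Lambda(1+|\theta_0^i|)^d(1+N^{-\beta}|\sum_{l<k}\varepsilon_l^i|)^d$, and these three factors are independent. Condition (F) and~\eqref{divjet} now give $\E(\delta_N\Phi_k^*V_\tau)^2\le CN\nu^2$. By Lemma~\ref{lem:path},
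\begin{equation}\label{alltau}
 \tn{\cU_{\Psi_\tau}\sr-\cU_{\Psi_0}\sr}\le C\nu N^{-1/2}\qquad\text{for }0\le\tau\le1 .
\end{equation}
This proves (a).

In the remaining steps $z$ is fixed, constants may depend on $z$, and $(b,c)=(0,b_z)$. Thus $\Psi_0=\id$ and $\Psi_1=\Psi_{k,z}$. In this case the bounds on $c$ hold without the weights $\omega_i$, so that
\begin{equation}\label{bounded}
 |\sw_0^i|+\|Y_0\|\le\Lambda .
\end{equation}
All limits below are uniform in $k\le n$ and $\tau\in[0,1]$.

\medskip\noindent\emph{Step 2.} We prove (c) for every $\Psi_\tau$. The function inside the norm in (c) is linear in $h$, with norm at most $2\|h\|$. So it suffices to treat a fixed centered $h\in\Cb^\infty$. Let $\chi$ be the projection of $\xi_N(h)$ on $[-R,R]$. The fourth moment of $\xi_N(h)$ is bounded, hence $\tn{(\xi_N(h)-\chi)\sr}\le C/R$. The function $\chi$ is $\|\nabla h\|_\infty$-Lipschitz on $\R^{Nd}$, and
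\[
 \sup|\Psi_\tau^{-1}-\id|=\sup|\Psi_\tau-\id|\le\Lambda\sup|b_z|/N\le\Lambda N^{-1/2}.
\]
Since $\cU_{\Psi_\tau}(\chi\sr)=(\chi\circ\Psi_\tau^{-1})\,\cU_{\Psi_\tau}\sr$, the bound~\eqref{alltau} gives $\tn{\cU_{\Psi_\tau}(\chi\sr)-\chi\sr}\le C(1+R)N^{-1/2}$. Let $N\to\infty$ and then $R\to\infty$.

\medskip\noindent\emph{Step 3.} We identify the limit of the jet $Y_0$ of $\Phi_k^*V_\tau$. Let $r=k/N$. Let $(u_s)$ solve~\eqref{lin} with $u_r=v_{r,z}\circ X_r$, and set $\sn_s=Du_s\,(DX_s)^{-1}$. Differentiating~\eqref{lin} gives $\partial_s\sn_s=\int P_{s,z'}\,\pi(dz')$, where
\[
 P_{s,z'}=Dv_{s,z'}\,\sn_s-\sn_s\,Dv_{s,z'}+D^2v_{s,z'}[u_s]-\alpha\langle\nabla\sigma_{x'}\cdot u_s,\mu_0\rangle\nabla^2\sigma_{x'}
\]
and the derivatives of $v_{s,z'}$ and $\sigma_{x'}$ are evaluated at $X_s$. For $l\le k$ and $s=l/N$, define
\[
 \tilde Y_l=\big((u_s(\theta_0^i))_i,\ \diag\sn_s(\theta_0^i)\big),\qquad
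 \cB_{l,z'}=\big((L_{s,z'}u_s(\theta_0^i))_i,\ \diag P_{s,z'}(\theta_0^i)\big).
\]
Then $\tilde Y_{l+1}-\tilde Y_l=\frac1N\E_\pi\cB_{l,\cdot}+O(N^{-2})$ in norm.

By~\eqref{A} and~\eqref{H}, one passes from $\cA_l\tilde Y_l$ to $\cB_{l,z_l}$ in three moves.
\begin{itemize}
\item In the matrix component, drop the factor $(\Id+A_l/N)^{-1}$ and the last terms of~\eqref{A} and~\eqref{H}. This costs $O((1+y_l^2)N^{-1/2})$ in norm, because the blocks of $\tilde Y_l$ are bounded.
\item Replace $y_l^N$ by $y_l$, and each $\theta_l^i$ by $\bar\theta_l^i$. By~\eqref{coupling}, this costs $O(\epsilon_N)$ in expectation.
\item Replace the averages over $i$ of $\sigma_{x_l}(\bar\theta_l^i)$ and of $\nabla\sigma_{x_l}(\bar\theta_l^i)\cdot u_s(\theta_0^i)$ by integrals against $\mu_0$. This costs $O(N^{-1/2})$ in expectation, because $x_l$ is independent of $\theta_0$.
\end{itemize}
Hence $\E\|\cA_l\tilde Y_l-\cB_{l,z_l}\|\le C\epsilon_N$. At the final index, $Y_k$ is within $O(1/N)$ of the jet of $b_z$ at $\theta_k$, and $\tilde Y_k=((v_{r,z}(\bar\theta_k^i))_i,\diag Dv_{r,z}(\bar\theta_k^i))$. The same moves give $\E\|Y_k-\tilde Y_k\|\le C\epsilon_N$.

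Consider the accumulated error
\begin{align*}
 E_l&=\sum_{j<l}\big(\tilde Y_{j+1}-(\Id+\cA_j/N)\tilde Y_j\big)\\
 &=\frac1N\sum_{j<l}(\E_\pi\cB_{j,\cdot}-\cB_{j,z_j})+\frac1N\sum_{j<l}(\cB_{j,z_j}-\cA_j\tilde Y_j)+O(N^{-1}).
\end{align*}
The first sum on the second line is a martingale in a Hilbert space, and $\|\cB_{j,z_j}\|\le C(1+|y_j|)$. Doob's inequality gives $\E\max_{l\le k}\|E_l\|\le C\epsilon_N$. The sequence $O_l=\tilde Y_l-Y_l-E_l$ satisfies
\[
 O_{l+1}=(\Id+\cA_l/N)O_l+\cA_lE_l/N .
\]
Solving it backward, for each realization, we get
\[
 \|\tilde Y_0-Y_0\|\le\Lambda\Big(\|\tilde Y_k-Y_k\|+\max_{l\le k}\|E_l\|\Big).
\]
So $\|\tilde Y_0-Y_0\|\to0$ in probability. By~\eqref{bounded}, the convergence holds in $L^2$.

\medskip\noindent\emph{Step 4.} We prove (b). The pair $\tilde Y_0$ is the jet at $\theta_0$ of the field $\tilde W(\theta)=(u_{r,z}(\theta^i))_i$, and $\delta_N\tilde W=\sqrt N\,\xi_N(h_{r,z})$. Apply~\eqref{divjet} to $\Phi_k^*V_\tau-\tilde W$, and use~\eqref{bounded} where $|\sco(\theta_0^i)|>R$. Since $\Lambda$ is independent of $\theta_0$,
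\[
 \E\big(N^{-1/2}\delta_N\Phi_k^*V_\tau-\xi_N(h_{r,z})\big)^2\le(2R^2+2d)\,\E\|Y_0-\tilde Y_0\|^2+C\int_{|\sco|>R}|\sco|^2\,d\mu_0 .
\]
Letting $N\to\infty$ and then $R\to\infty$ shows that the left side tends to $0$. Lemma~\ref{lem:path} therefore gives
\[
 \sqrt N(\cU_{k,z}\sr-\sr)=\frac12\int_0^1\cU_{\Psi_\tau}\big(\xi_N(h_{r,z})\sr\big)\,d\tau+o(1)
\]
in the norm $\tn{\cdot}$. The set $\{h_{r,z}:0\le r\le t\}$ is compact in $\sH$, so Step~2 allows us to remove $\cU_{\Psi_\tau}$. This is (b).\qed

\section{An example: training on pure noise}\label{sec:example}

Suppose that the initial network is already optimal in the mean-field limit, and that the label noise has constant variance:
\begin{equation}\label{noise}
 \E[y\mid x]=\langle\sigma_x,\mu_0\rangle,\qquad\Var(y\mid x)=\varsigma^2>0 .
\end{equation}
This holds for the $\tanh$ network with a centered Gaussian initialization, when the labels are nonconstant, centered and independent of the inputs. Then $F_s=0$ and $\bar\mu_s=\mu_0$, so the law of large numbers records no training at all.

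Write $K=K_0$. Let $\mathsf D$ be the Hilbert--Schmidt operator from $\sH$ to $L^2$ of the input law defined by $\mathsf Dg(x)=(g,\delta\nabla\sigma_x)$.

\begin{proposition}\label{prop:noise}
Assume \textup{(H1)--(H3)}, \textup{(F)} and~\eqref{noise}. Then
\[
 \Sigma_t=\alpha^2\varsigma^2\int_0^t\mathsf D^*e^{2\alpha sK}\mathsf D\,ds
 \qquad\text{and}\qquad
 \lim_{t\to\infty}\lim_{N\to\infty}\frac{I_N(t)}t=\alpha\Tr K .
\]
\end{proposition}

\begin{proof}
Let $f$ solve~\eqref{T} with $f(0)=g$, and set $c_s(x)=\langle\nabla f(s)\cdot\nabla\sigma_x,\mu_0\rangle$. Then $\partial_sc_s=\alpha Kc_s$ and $c_0=\mathsf Dg$. By~\eqref{noise}, $(g,\Sigma_tg)=\alpha^2\varsigma^2\int_0^t\|c_s\|^2\,ds$. This is the first formula.

The range of $\mathsf D$ contains that of $K$, because $Ka=\mathsf D\,\E_\pi[a(x)\sigma_x]$. Its closure therefore has an orthonormal basis $(e_j)$ of eigenvectors of $K$, with eigenvalues $\lambda_j\ge0$ summing to $\Tr K$. Set
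\[
 G_{ij}=(\mathsf D^*e_i,\mathsf D^*e_j),\qquad\gamma_j=\alpha^2\varsigma^2\int_0^te^{2\alpha s\lambda_j}\,ds .
\]
Then $\det(\Id+\Sigma_t)=\det(\delta_{ij}+\sqrt{\gamma_i\gamma_j}\,G_{ij})$. By Hadamard's inequality,
\[
 I^*(t)\le\frac12\sum_j\log(1+\gamma_jG_{jj})\le\alpha t\Tr K+\frac12\sum_j\log(1+\alpha^2\varsigma^2tG_{jj}).
\]
Since $\sum_jG_{jj}<\infty$, the last sum is $o(t)$ by dominated convergence.

Conversely, $\mathsf D^*$ is injective on the closed range of $\mathsf D$, so each finite matrix $(G_{ij})_{i,j\le m}$ is positive definite. Compressing to the first $m$ coordinates gives
\[
 I^*(t)\ge\frac12\sum_{j\le m}\log\gamma_j+\frac12\log\det(G_{ij})_{i,j\le m}.
\]
Hence $\liminf_tI^*(t)/t\ge\alpha\sum_{j\le m}\lambda_j$ for each $m$, and Theorem~\ref{thm:main} concludes.
\end{proof}

At late times the network thus gains $\alpha\Tr K$ nats for every $N$ samples of pure noise, whatever the noise level $\varsigma>0$. The limits are taken in the order shown, since our estimates are not uniform in $t$. We have also not determined how fast $I_N(t)$ diverges when the Fisher information is infinite. The uniform law on a cube would be the natural first case.

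\begin{thebibliography}{99}

\bibitem{Barron} A.~R. Barron, \emph{Entropy and the central limit theorem}, Ann. Probab. \textbf{14} (1986), 336--342.

\bibitem{BAZ} G.~Ben Arous and O.~Zeitouni, \emph{Increasing propagation of chaos for mean field models}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{35} (1999), 85--102.

\bibitem{BM} L.~Birg\'e and P.~Massart, \emph{Minimum contrast estimators on sieves: exponential bounds and rates of convergence}, Bernoulli \textbf{4} (1998), 329--375.

\bibitem{Bismut} J.-M. Bismut, \emph{Large deviations and the Malliavin calculus}, Birkh\"auser, 1984.

\bibitem{CRBV} Z.~Chen, G.~Rotskoff, J.~Bruna, and E.~Vanden-Eijnden, \emph{A dynamical central limit theorem for shallow neural networks}, NeurIPS, 2020.

\bibitem{CB} L.~Chizat and F.~Bach, \emph{On the global convergence of gradient descent for over-parameterized models using optimal transport}, NeurIPS, 2018.

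\bibitem{CFDGD} E.~Clerico, T.~Farghly, G.~Deligiannidis, B.~Guedj, and A.~Doucet, \emph{Generalisation under gradient descent via deterministic PAC-Bayes}, arXiv:2209.02525.

\bibitem{source} A.~Descours, A.~Guillin, G.~Lacour, M.~Michel, B.~Nectoux, and P.~Stos, \emph{Quantifying uncertainty in wide two-layer neural networks: on the law of the limiting fluctuation process}, arXiv:2606.05982.

\bibitem{DGMN} A.~Descours, A.~Guillin, M.~Michel, and B.~Nectoux, \emph{Law of large numbers and central limit theorem for wide two-layer neural networks: the mini-batch and noisy case}, J. Mach. Learn. Res. \textbf{25} (2024), arXiv:2207.12734.

\bibitem{DL} A.~Descours and G.~Lacour, \emph{Fluctuations of nonlinear observables in mean field neural network training}, arXiv:2610.09768.

\bibitem{DJ} M.~Duerinckx and P.-E. Jabin, \emph{Approximate Liouville flow method for mean field}, arXiv:2612.40996.

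\bibitem{HO} D.~Haussler and M.~Opper, \emph{Mutual information, metric entropy and cumulative relative entropy risk}, Ann. Statist. \textbf{25} (1997), 2451--2492.

\bibitem{HT} S.~L. Hyland and S.~Tople, \emph{An empirical study on the intrinsic privacy of SGD}, arXiv:1912.02919.

\bibitem{JW} P.-E. Jabin and Z.~Wang, \emph{Mean field limit and propagation of chaos for Vlasov systems with bounded forces}, J. Funct. Anal. \textbf{271} (2016), 3588--3627.

\bibitem{JGH} A.~Jacot, F.~Gabriel, and C.~Hongler, \emph{Neural tangent kernel: convergence and generalization in neural networks}, NeurIPS, 2018.

\bibitem{LCY} L.~Le Cam and G.~L. Yang, \emph{Asymptotics in statistics: some basic concepts}, 2nd ed., Springer, 2000.

\bibitem{MMN} S.~Mei, A.~Montanari, and P.-M. Nguyen, \emph{A mean field view of the landscape of two-layer neural networks}, Proc. Natl. Acad. Sci. USA \textbf{115} (2018), E7665--E7671.

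\bibitem{NDHR} G.~Neu, G.~K. Dziugaite, M.~Haghifam, and D.~M. Roy, \emph{Information-theoretic generalization bounds for stochastic gradient descent}, COLT, 2021.

\bibitem{PJL} A.~Pensia, V.~Jog, and P.-L. Loh, \emph{Generalization error bounds for noisy, iterative algorithms}, IEEE ISIT, 2018.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu, \emph{Information theory: from coding to learning}, Cambridge University Press, 2025.

\bibitem{PvdM} V.~V. Prelov and E.~C. van der Meulen, \emph{An asymptotic expression for the information and capacity of a multidimensional channel with weak input signals}, IEEE Trans. Inform. Theory \textbf{39} (1993), 1728--1735.

\bibitem{SZA} R.~Shwartz-Ziv and A.~A. Alemi, \emph{Information in infinite ensembles of infinitely-wide neural networks}, arXiv:1911.09189.

\bibitem{Simon} B.~Simon, \emph{Trace ideals and their applications}, 2nd ed., American Mathematical Society, 2005.

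\bibitem{SS} J.~Sirignano and K.~Spiliopoulos, \emph{Mean field analysis of neural networks: a central limit theorem}, Stochastic Process. Appl. \textbf{130} (2020), 1820--1852.

\bibitem{Stam} A.~J. Stam, \emph{Some inequalities satisfied by the quantities of information of Fisher and Shannon}, Information and Control \textbf{2} (1959), 101--112.

\bibitem{XR} A.~Xu and M.~Raginsky, \emph{Information-theoretic analysis of generalization capability of learning algorithms}, NeurIPS, 2017.

\end{thebibliography}

\end{document}
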